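\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsthm,amsmath,amssymb,times}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\sH}{\mathsf H}
\newcommand{\bn}{\mathbf n}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\LC}{\hbox{\Large$\llcorner$}}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\tr}{tr}
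\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Low dimensional structures created by $L^q$ body forces\\ in the Free Material Design problem of elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the elastic Free Material Design problem in $\R^N$, with the trace cost and a single balanced, compactly supported body force $f\in L^q$. In the corresponding heat problem, integrable sources always give an absolutely continuous design. We show that this fails in elasticity: for every $N\ge2$ and $1<q<2$ there is a load whose unique optimal design has a fractal part. If $N\le7$ and $f\in L^2$, then all optimal designs are absolutely continuous. For $3\le N\le7$ and $\frac N{N-1}\le q\le2$, the infimum of the Hausdorff dimensions of sets which an optimal design can charge is exactly $N+2-\frac q{q-1}$. In $\R^3$, loads in $L^q$ can create a membrane if and only if $q<3/2$.
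\end{abstract}

\section{Introduction}

\subsection{Background and an informal account of the results}

This paper is about the geometry of the stiffest body carrying a given load. In Free Material Design (FMD), see Bends\o e et al.\ \cite{bendsoe}, the whole Hooke tensor is chosen at each point and one pays for its trace. Bo\l botowski and Lewi\'nski \cite{BL} gave this problem a measure-theoretic setting, building on the mass optimization of Bouchitt\'e and Buttazzo \cite{BB}. In that setting bars and membranes compete with solids, and their appearance is expected in many cases, cf.\ \cite{Bou}. We ask when they actually appear.

Lewi\'nski, Rybka and Zatorska-Goldstein \cite{LRZ} solved the FMD problem for the stationary heat equation, which they proposed as a simpler source of insight into the vectorial problem. They also asked whether the optimal measure falls within the theory of multijunction structures of \cite{RZ}, which are made of pieces of integer dimension. Their optimal conductor is distributed as the Monge--Kantorovich transport density. In $\R^N$, or in a convex domain, this density is absolutely continuous for sources in $L^1$, see \cite{Amb,FM}. It belongs to $L^q$ for sources in $L^q$, $1\le q\le\infty$, see \cite{EG,DEP,DP,San}. Hence, in the absence of obstacles, a low dimensional conductor requires a singular source.

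We show that elasticity obeys a different law. We consider one body force $f\in L^q$, the design domain is the whole of $\R^N$, and $q'=q/(q-1)$.
\begin{itemize}
\item For $2\le N\le7$, the load can create a singular part in the optimal design if and only if $q<2$.
\item For $3\le N\le7$ and $\frac N{N-1}\le q<2$, the dimension of this part is at least $N+2-q'$, and it can be arbitrarily close to that value.
\item In $\R^3$ a membrane can appear if and only if $q<3/2$. A bar can appear if $q<4/3$ in $\R^2$, and if $q<6/5$ in $\R^3$.
\end{itemize}
The precise statements are Theorems \ref{th:lower} and \ref{th:ex}. We know of no earlier example of a singular optimal design for this problem with an integrable load and no boundary, and of no earlier bound on its dimension in terms of $q$. We do not claim that the exponents for bars are optimal.

\subsection{Statement of the problem and the method}

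By a \emph{load} we mean a non-zero, compactly supported $f\in L^1(\R^N;\R^N)$ which is balanced, i.e.\ orthogonal to all infinitesimal rigid motions. A \emph{design} is a finite measure $\sH$ on $\R^N$ with values in the non-negative symmetric operators on the space of symmetric matrices. Its compliance is
\[
\cJ(\sH)=\sup_{u\in\cD}\big(2\lb f,u\rb-\lb \sH,e(u)\otimes e(u)\rb\big),\qquad e(u)=\tfrac12(\nabla u+\nabla u^T),
\]
where $\cD=C_c^\infty(\R^N;\R^N)$. For a given $\Lambda_0>0$ the FMD problem reads
\begin{equation}\label{FMD}
\min\{\cJ(\sH):\ \tr\sH(\R^N)\le\Lambda_0\}.
\end{equation}
It reduces to the pair of problems
\begin{equation}\label{Z}
Z=\sup\{\lb f,u\rb:\ u\in\cD,\ |e(u)|\le1\}=\min\{|\sigma|(\R^N):\ -\di\sigma=f\},
\end{equation}
where $\sigma$ runs over finite measures with values in symmetric matrices and $|\cdot|$ is the Euclidean norm. If $\sigma$ is a minimizer, we call $\mu=|\sigma|$ an \emph{optimal distribution}. Up to a constant factor it is the trace of an optimal design. It is also, up to a factor, an optimal mass in the sense of \cite{BB} for the energy density $\frac12|e|^2$.

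Let us describe the proofs. To bound $\mu(K)$, we modify an admissible displacement so that its strain drops by about $\eps^2$ in the $\eps$-neighbourhood of $K$. The modification has to be small in $L^2$ and in $L^\infty$ simultaneously, and we obtain it from an obstacle problem. We test that problem with a weighted Laplacian of its solution, an idea taken from the scalar estimates of De Pascale, Evans and Pratelli \cite{DEP}. Related identities for the symmetric gradient are due to Behn, Cianchi, Diening and Peng, see \cite[Lemma 2.1]{ISSV}.

The examples use a mechanism with no scalar counterpart. A small oscillation of the displacement, transversal to the stress, consumes a part of the constraint $|e(u)|\le1$. It thereby refracts the lines of stress, as a lens does. The refraction is quadratic in the amplitude, whereas the required load is linear in it. So thin lenses are cheap in $L^q$ when $q<2$, and infinitely many of them can focus a solid onto a null set. The oscillations are corrugations in the sense of Nash and Kuiper \cite{Nash,Kui}, with successive corrections of the amplitude in the spirit of K\"all\'en \cite{Kal}. To reach the sharp exponent we concentrate the lenses at points, using Stuart's solution \cite{Stu} of the Liouville equation.

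Section \ref{aux} contains standard facts. The main results and the proof of the lower bound are in Section \ref{main}. The examples are constructed in Section \ref{examples}.

\subsubsection*{Notation}
\begin{itemize}
\item $B_R$ is the open ball of radius $R$ centred at $0$, $K_\eps$ is the open $\eps$-neighbourhood of $K$, and $|K|=\cL^N(K)$;
\item $\dim K$ is the Hausdorff dimension, and $a\odot b=\frac12(a\otimes b+b\otimes a)$;
\item $A\lesssim A'$ means $A\le CA'$, and $A\asymp A'$ means $A\lesssim A'\lesssim A$.
\end{itemize}

\section{Auxiliary results}\label{aux}

\subsection{Korn's inequality}
Korn's inequality in $L^p$, $p>N$, and Morrey's embedding give the following. For each smooth $u$ and each ball $B$ of radius $R$ there is an infinitesimal rigid motion $r$ with
\begin{equation}\label{korn}
\sup_B|u-r|\le C_NR\sup_B|e(u)|.
\end{equation}
We shall also use the identity
\begin{equation}\label{lap}
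\Delta u=2\di e(u)-\nabla\tr e(u).
\end{equation}

\subsection{Optimal designs and optimal stresses}
For bounded domains the reduction of \eqref{FMD} to \eqref{Z} is carried out in \cite{BL}, and in the scalar case in \cite{LRZ}. We include the short argument for $\R^N$.

\begin{proposition}\label{reduction}
For every load, $0<Z<\infty$ and \eqref{Z} holds. The solutions of \eqref{FMD} are exactly the measures $\frac{\Lambda_0}Z\,\Xi\otimes\Xi\,\mu$, where $\sigma=\Xi\mu$, $\mu=|\sigma|$, is a minimizer in \eqref{Z}.
\end{proposition}
\begin{proof}
The supremum $Z$ is finite by \eqref{korn}, and the Hahn--Banach theorem in $C_0$ yields \eqref{Z}. Every admissible design satisfies $\cJ(\sH)\ge\sup_u(2\lb f,u\rb-\Lambda_0\|e(u)\|_\infty^2)=Z^2/\Lambda_0$. The designs in the statement attain this value, because $2z-\frac{\Lambda_0}Zz^2\le\frac Z{\Lambda_0}$.

Conversely, let $\sH=A\tau$ be optimal, where $\tau=\tr\sH$. By the Riesz theorem there is $\xi\in L^2_\tau$ with $\int|\xi|^2d\tau\le Z^2/\Lambda_0$ and $-\di(A^{1/2}\xi\,\tau)=f$. Then $Z\le\int|A^{1/2}\xi|\,d\tau\le\int|\xi|\,d\tau\le Z$. Equality forces $|\xi|=Z/\Lambda_0$ and $A\xi=\xi$. Since $\tr A=1$, we get $A=\xi\otimes\xi/|\xi|^2$.
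\end{proof}

\begin{proposition}\label{tail}
There is $\beta=\beta(N)>0$ such that each optimal distribution satisfies $\mu(\R^N\setminus B_R)=O(R^{-\beta})$ as $R\to\infty$.
\end{proposition}
\begin{proof}
Let $\supp f\subset B_R$ and let $\zeta\in C_c^\infty(B_{2R})$ be a standard cut-off equal to $1$ on $B_R$. Given $u\in\cD$ with $|e(u)|\le1$, take $r$ from \eqref{korn} on $B_{2R}$. Then
\[
\lb f,u\rb=\lb f,\zeta(u-r)\rb\le\mu(B_{2R})+C\mu(B_{2R}\setminus B_R).
\]
The supremum of the left-hand side is $\mu(\R^N)$. Hence $\mu(\R^N\setminus B_{2R})\le\frac C{C+1}\mu(\R^N\setminus B_R)$, and we iterate.
\end{proof}

\section{Main results}\label{main}

The lower bound rests on the next two propositions. Let $\T=\R^N/(L\mathbb Z)^N$ with $L\ge8$. We fix a smooth function $0\le\eta\le1$ vanishing on $B_1$ and equal to $1$ outside $B_2$, and regard it as a function on $\T$.

\begin{proposition}\label{trunc}
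Let $2\le N\le7$. There are $c_0,\eps_0,C>0$, depending only on $N$, with the following property. Suppose that $u\in C^\infty(\T;\R^N)$, $|e(u)|\le1$, $0<\eps\le\eps_0$, and
\begin{equation}\label{h}
h\in C_c^\infty(B_1),\qquad 0\le h\le1,\qquad|\Delta h|\le\eps^{-2}.
\end{equation}
Then there is $v\in H^1(\T;\R^N)$ such that
\[
|e(v)|^2\le\Theta:=1-c_0\eps^2h+\eps^2\eta,\qquad\|v-u\|_2\le\eps^2\|h\|_2,\qquad\|v-u\|_\infty\le C\eps.
\]
\end{proposition}

\begin{proof}
The constants $C,C_1,C_2$ below depend only on $N$. We take $c_0,\eps_0\le\frac12$, so that $\frac12\le\Theta\le2$. Let $u_\eps$ be the convolution of $u$ with an even mollifier at scale $\eps$. It reproduces affine maps, so \eqref{korn} and \eqref{lap} give
\[
|u-u_\eps|\le C_1\eps,\qquad|\Delta u_\eps|\le C/\eps.
\]

\emph{Step 1. An obstacle problem.} Let $a_n$ be smooth and non-decreasing, equal to $1/n$ on $(-\infty,0]$ and to $n$ on $[1/n,\infty)$. Let $A_n$ be its primitive. We let $v=v_n$ minimize the convex, coercive functional
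\[
\int_\T A_n(|e(v)|^2-\Theta)+|v-u|^2\,dx
\]
over those $v\in H^1$ for which $w:=v-u_\eps$ satisfies $|w|\le(C_1+1)\eps$. We write
\[
e=e(v),\qquad z=|e|^2-\Theta,\qquad\lambda=a_n(z).
\]
The map $(x,\xi)\mapsto a_n(|\xi|^2-\Theta(x))\xi$ is Lipschitz, and it is strongly monotone in $\xi$. The translates $w(\cdot\pm y)$ are admissible. Adding the two corresponding variational inequalities, we get $\|e(\cdot+y)-e\|_2=O(|y|)$. Hence $v\in H^2$ by Korn's inequality, and the variational inequality holds pointwise:
\[
-\di(\lambda e)=F:=F_1+F_2,\qquad F_2=u-v,\qquad F_1=-\kappa w.
\]
Here $\kappa\ge0$ vanishes off the set $\{|w|=(C_1+1)\eps\}$. Almost everywhere on this set $\Delta|w|^2=0$, so $w\cdot\Delta w\le0$. Consequently
\begin{equation}\label{contact}
-F_1\cdot\Delta v\le C|F_1|/\eps,\qquad F_1\cdot(u-v)\ge\eps|F_1|.
\end{equation}
We introduce the weight $\omega=\lambda\min\{\lambda,\eps^2\}$ and the numbers
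\[
X=\|F_2\|_2^2,\quad Y=\eps\|F_1\|_1,\quad V=\eps^2\int_\T\lambda\eta,\quad W=\int_{B_2}\omega,\quad D=\int_\T\omega|\nabla e|^2.
\]

\emph{Step 2. Testing with $\Delta v$.} The weight is a non-decreasing Lipschitz function of $z$, locally constant outside $[0,1/n]$. Thus $\omega e\in H^1$ and $\nabla\omega\cdot\nabla z\ge0$. Put $\phi=2\lambda$ where $\lambda<\eps^2$, and $\phi=\eps^2$ elsewhere. Then, almost everywhere,
\begin{equation}\label{divomega}
\di(\omega e)=-\phi F-\mathbf 1_{\{\lambda<\eps^2\}}\,\omega\di e,\qquad\phi\le2\min\{\sqrt\omega,\eps^2\}.
\end{equation}
For symmetric $S\in H^1$ we have $\int\di S\cdot\Delta v=\int\nabla S:\nabla e$. With $S=\omega e$ this gives
\[
\int\di(\omega e)\cdot\Delta v=D+\frac12\int\nabla\omega\cdot\nabla(z+\Theta)\ge D-\frac12\int\omega\Delta\Theta.
\]
By \eqref{lap},
\[
\di e\cdot\Delta v=2|\di e|^2-\di e\cdot\nabla\tr e\ge-\tfrac18|\nabla\tr e|^2\ge-\tfrac N8|\nabla e|^2.
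\]
Moreover, $|\Delta v|\le C|\nabla e|$ and $|\Delta\Theta|\le(c_0+C\eps^2)\mathbf 1_{B_2}$. Using \eqref{contact} and \eqref{divomega} we obtain
\[
(1-\tfrac N8)D\le C\sqrt{XD}+CY+(c_0+C\eps^2)W.
\]
Since $N\le7$, it follows that
\begin{equation}\label{D}
D\le C(X+Y)+C(c_0+\eps^2)W.
\end{equation}

\emph{Step 3. Testing with $v$.} By \eqref{korn}, $|v-r|\le C$ on $B_3$ for some rigid motion $r$. Let $\zeta\in C_c^\infty(B_3)$ equal $1$ on $B_2$. We multiply \eqref{divomega} by $\zeta^2(v-r)$, integrate by parts and use Young's inequality:
\[
\int\zeta^2\omega|e|^2\le C\int_{B_3}(\phi|F|+\omega|\nabla e|)+C\int_{B_3\setminus B_2}\omega.
\]
The last integral is at most $V$, and $\omega\le1/n$ where $|e|^2<\frac12$. Therefore
\[
W\le C\sqrt{(W+V)(X+D)}+C(Y+V+1/n).
\]
We combine this with \eqref{D}. For all sufficiently small $c_0$ and $\eps_0$ we get
\begin{equation}\label{W}
W\le C_2(X+Y+V+1/n).
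\end{equation}

\emph{Step 4. Testing with $u-v$.} By \eqref{contact} and $|e(u)|\le1$,
\[
2(X+Y)\le2\int\lambda e:(e(u)-e)\le\int\lambda(1-|e|^2)=c_0\eps^2\int\lambda h-V-\int\lambda z.
\]
Where $z<0$ we have $-\lambda z\le2/n$. Since $\lambda\le\sqrt\omega+\eps^{-2}\omega$, we also have $\eps^2\int\lambda h\le\eps^4\|h\|_2^2+2W$. We require $2c_0C_2\le1$ and apply \eqref{W}. The result is
\[
X+\int\lambda z_+\le\eps^4\|h\|_2^2+(2|\T|+1)/n.
\]
In particular $\int z_+\le\frac1n(|\T|+\int\lambda z_+)\to0$. So $(v_n)$ is bounded in $H^1$. By convexity, any weak limit point has the three required properties.
\end{proof}

\begin{proposition}\label{key}
Let $2\le N\le7$ and let $\mu$ be an optimal distribution for a load $f=f_1+f_2$, where $f_1\in L^1$ and $f_2\in L^2$ are supported in $B_R$. For every Borel set $K\subset B_{R/2}$ and $0<\eps\le\eps_0R$,
\begin{equation}\label{keyest}
\mu(K)\le C_N\Big(R\|f_2\|_2|K_\eps|^{1/2}+\frac{R^2}\eps\|f_1\|_1+\mu(\R^N\setminus B_R)\Big).
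\end{equation}
\end{proposition}
\begin{proof}
By scaling we may assume $R=1$. Let $h$ satisfy \eqref{h} and let $u\in\cD$, $|e(u)|\le1$. We regard $u$ as a function on a large torus, take $v$ from Proposition \ref{trunc}, and lift $v$ and $\Theta$ periodically to $\R^N$. Since $v$ is bounded, it can be used as a test function after mollification and a cut-off at infinity. Thus
\[
\lb f,v\rb\le\int\frac{1+\Theta}2\,d\mu\le Z-\frac{c_0\eps^2}2\int_{B_1}h\,d\mu+\frac{\eps^2}2\mu(\R^N\setminus B_1).
\]
On the other hand, $\lb f,u-v\rb\le\eps^2\|f_2\|_2\|h\|_2+C\eps\|f_1\|_1$. We add these inequalities and take the supremum over $u$:
\begin{equation}\label{hest}
\int h\,d\mu\le C\big(\|f_2\|_2\|h\|_2+\eps^{-1}\|f_1\|_1+\mu(\R^N\setminus B_1)\big).
\end{equation}
Finally we let $h$ be the mollification of $\mathbf 1_{K_{\eps/2}}$ at scale $\eps/4$, multiplied by a small dimensional constant.
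\end{proof}

\begin{theorem}\label{th:lower}
Let $2\le N\le7$ and $1<q\le2$. Let $\mu$ be any optimal distribution in $\R^N$ for a load $f\in L^q$.
\begin{enumerate}
\item If $q=2$, then $\mu$ is absolutely continuous. If in addition $\supp\mu\subset B_R$, then $\|\mu\|_{L^2}\le C_NR\|f\|_{L^2}$.
\item If $q<2$, then $\mu(K)=0$ for every Borel set with $\dim K<N+2-q'$. The same holds for every compact set with $|K_\eps|=O(\eps^{q'-2})$ as $\eps\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1 we apply \eqref{keyest} with $f_1=0$ to a compact null set, and let $\eps\to0$ and then $R\to\infty$. The $L^2$ bound follows from \eqref{hest} by duality and scaling, because any $h\in C_c^\infty(B_1;[0,1])$ satisfies \eqref{h} for small $\eps$.

For part 2 we take $f_2=f\mathbf 1_{\{|f|\le\tau\}}$. By dominated convergence,
\[
\|f_1\|_1=o(\tau^{1-q}),\qquad\|f_2\|_2=o(\tau^{1-q/2})\qquad\text{as }\tau\to\infty.
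\]
If $|K_\eps|=O(\eps^{q'-2})$, we choose $\tau=\eps^{-1/(q-1)}$. The first two terms in \eqref{keyest} tend to zero with $\eps$, and $R\to\infty$ gives $\mu(K)=0$.

Now let $K$ be bounded, with $\dim K<N+2-q'-4\delta$ for some $\delta>0$. We group the balls of an efficient cover of $K$ by their dyadic radii. For each $j_0$ this gives $K\subset\bigcup_{j\ge j_0}K^j$, where the $K^j$ lie in a fixed ball and
\[
|K^j_\eps|\le C\eps^{q'-2+4\delta}\qquad\text{for }\eps=2^{-j}.
\]
Set $\gamma=2\delta(q-1)$ and apply \eqref{keyest} to $K^j$, with $\tau=\eps^{-1/(q-1)-2\delta}$ and $R=\eps^{-\gamma/4}$. By Proposition \ref{tail}, for large $j$,
\[
\mu(K^j)\lesssim R^2(\eps^{\delta q}+\eps^\gamma)+R^{-\beta}\lesssim2^{-j\gamma/2}+2^{-j\beta\gamma/4}.
\]
We sum over $j\ge j_0$ and let $j_0\to\infty$.
\end{proof}

The converse is given by the next theorem, which is proved in Section \ref{examples}. Below, $B^k$ is the unit ball of $\R^k$.

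\begin{theorem}\label{th:ex}
Let $k\in\{1,2\}$, $N>k$, $1<q<2$, and set $d_*=N-\frac k2(q'-2)$. In each of the two cases below there is a load $f\in L^q(\R^N;\R^N)$ for which \eqref{FMD} has exactly one solution. Its optimal distribution is compactly supported, and its singular part is
\[
\mu^s=(\cL^k\LC B^k)\otimes\nu,
\]
where $\nu$ is a probability measure on $\R^{N-k}$.
\begin{enumerate}
\item If $\max\{k,d_*\}<d_1<d_2<N$, then $f$ can be chosen so that $\mu^s$ is carried by a set of dimension at most $d_2$ and vanishes on all sets of dimension less than $d_1$.
\item If $d_*<k$, then $f$ can be chosen so that $\mu^s=\cH^k\LC(B^k\times\{0\})$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $3\le N\le7$ and $\frac N{N-1}\le q\le2$. Then
\[
\inf\{\dim K:\ \mu(K)>0\text{ for an optimal distribution $\mu$ of some load in }L^q\}=N+2-q'.
\]
\end{corollary}
\begin{proof}
The inequality $\ge$ is Theorem \ref{th:lower}. The opposite one is trivial for $q=2$. For $q<2$ it follows from Theorem \ref{th:ex} with $k=2$, since then $d_*=N+2-q'\ge2$.
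\end{proof}

\begin{remark}
The designs of Theorem \ref{th:ex} remain the unique optimal ones in every design domain containing their support. Theorem \ref{th:lower} concerns only the whole space. A boundary can cause concentration by itself, as it does for heat conduction around an obstacle. We do not determine the least dimension when $q<2$ and $N=2$, or more generally when $q<\frac N{N-1}$. Nor do we know whether the assumption $N\le7$ is necessary.
\end{remark}

\section{Examples}\label{examples}

We now prove Theorem \ref{th:ex}. We look for a displacement $u$ and a measure $\mu$ with $|e(u)|\le1$ everywhere and $|e(u)|=1$ on $\supp\mu$, and we define $f=-\di(e(u)\mu)$. In turn, we\\
(a) build $\nu$ by a sequence of rearrangements of a smooth density;\\
(b) assign to each rearrangement a thin shell and a special cut-off function;\\
(c) find a displacement with $|e|<1$ which nearly balances the resulting density;\\
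(d) correct it so that $|e|=1$;\\
(e) check that $f\in L^q$ and that the optimal design is unique.

Put $m=N-k$. We fix integers $b>g\ge1$ and set
\[
P=\log_4b,\qquad c=m\Big(1-\frac{\log g}{\log b}\Big),\qquad t_n=4^{-n},\qquad\eps_n=b^{-n}=t_n^P.
\]
In case 2 we take $g=1$. In case 1 we take $g=\lfloor b^{(d-k)/m}\rfloor$ with a fixed $d\in(d_1,d_2)$. In both cases $c$ tends, as $b\to\infty$, to a number smaller than $\frac k2(q'-2)=k\frac{1-q/2}{q-1}$. So we may fix $b$ so large that
\begin{equation}\label{P}
P\big(k(1-\tfrac q2)-c(q-1)\big)>8.
\end{equation}
In particular $P>8$. In case 1 we also require
\begin{equation}\label{dims}
2\le g\le b/2,\qquad d_1\le N-c,\qquad N-c+m\frac{\log16}{\log b}\le d_2.
\end{equation}
Constants may depend on these choices, but never on $n$.

\subsection{The cross-section}

Let $\Psi$ be a smooth, odd, increasing diffeomorphism of $\R$ with $\Psi(y+b)=\Psi(y)+1$. In case 1 we choose it so that $\Psi'\le1/g$ everywhere and $\Psi'=b^{-2}$ on $[g,b-g]$. In case 2 we choose it so that $\Psi(y)=y$ for $|y|\le\frac14$. The function $\theta(y)=\Psi^{-1}(y)/b-y$ is odd and $1$-periodic. The maps $G_n=\eps_n\Psi^{-n}$, where powers denote iterates, satisfy
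\begin{equation}\label{G}
G_{n+1}=G_n+\eps_n\theta(G_n/\eps_n).
\end{equation}
Hence they converge uniformly to a map $G$. We fix a probability density $\varrho_0\in C_c^\infty(-\frac14,\frac14)$. Let $\varrho_n$ be the density of its image under $G_n$, let $\nu_0$ be its image under $G$, and let $\nu=\nu_0^{\otimes m}$. All supports are uniformly bounded, and $\varrho_n^{\otimes m}\rightharpoonup\nu$.

\begin{proposition}\label{cross}
The function $\varrho_n+\eps_n|\varrho_n'|$ has integral at most $C$ and supremum at most $C(b/g)^n$. The measure $(\cL^k\LC B^k)\otimes\nu$ has the properties required of $\mu^s$ in Theorem \ref{th:ex}.
\end{proposition}
\begin{proof}
In case 2 we have $\varrho_n(y)=b^n\varrho_0(b^ny)$ and $\nu=\delta_0$. In case 1 the first claim follows from
\[
\varrho_n(y)=b^n\big(\varrho_0(\Psi^n)\,(\Psi^n)'\big)(b^ny),\qquad(\Psi^n)'\le g^{-n},\qquad|(\log(\Psi^n)')'|\le C\sum_{j\ge0}g^{-j}.
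\]

The map $G$ sends the interval $I=\Psi^n([j,j+1])$, $j\in\mathbb Z$, into $[j\eps_n,(j+1)\eps_n]$, and $|I|\le g^{-n}$. So intervals of length $\eps_n$ have $\nu_0$-measure at most $Cg^{-n}$. Hence $\cL^k\otimes\nu$ gives mass $O(r^{N-c})$ to balls of radius $r\le1$, and it vanishes on sets of dimension less than $N-c$.

Let $r_i=\max_{[i,i+1]}\Psi'$. For $0\le j<b^n$, the length $|I|$ is at most the product of the $r_i$ over the $n$ digits of $j$ in base $b$. Moreover $\sum_{i=0}^{b-1}\sqrt{r_i}\le2\sqrt g+1\le3\sqrt g$. Thus the intervals $I\subset[-1,1]$ of generation $n$ satisfy $\sum|I|^{1/2}\le2(3\sqrt g)^n$. Those shorter than $(16g)^{-n}$ have total length at most $2(3/4)^n$, and there are at most $2(16g)^n$ others. By the Borel--Cantelli lemma, $\nu$-almost every point lies, for all large $n$, in one of at most $2^m(16g)^{nm}$ specified cubes of side $\eps_n$. The product of $B^k$ with the set of such points has dimension at most $k+m\log(16g)/\log b$. We conclude by \eqref{dims}.
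\end{proof}

We interpolate in \eqref{G}. For $\tau$ in a compact neighbourhood $I_0$ of $[0,1]$, the map $z\mapsto z+\tau\theta(z)$ is a diffeomorphism of $\R$. We define
\[
S_1(\tau,z+\tau\theta(z))=\int_0^z\theta+\frac\tau2\theta(z)^2,\qquad S(\tau,z)=\sum_{i=1}^mS_1(\tau,z_i)\quad\text{for }z\in\R^m.
\]
The function $S$ is smooth and periodic in $z$. Let $\Lambda_n(\tau,\cdot)$ be the density of the image of $\varrho_n^{\otimes m}$ under the map $y_i\mapsto y_i+\tau\eps_n\theta(y_i/\eps_n)$, $i=1,\dots,m$. Then $\Lambda_n(1,\cdot)=\Lambda_{n+1}(0,\cdot)=\varrho_{n+1}^{\otimes m}$, and
\begin{equation}\label{euler}
\partial_\tau S+\tfrac12|\nabla_zS|^2=0,\qquad\partial_\tau\Lambda_n+\di_y\big(\Lambda_n\,\eps_n\nabla_zS(\tau,y/\eps_n)\big)=0.
\end{equation}
Put $\bar\Lambda_n=\Lambda_n+|\partial_\tau\Lambda_n|+\eps_n|\nabla_y\Lambda_n|$. By Proposition \ref{cross}, $\bar\Lambda_n(\tau,\cdot)$ has integral at most $C$ and supremum at most $C\eps_n^{-c}$. Therefore
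\begin{equation}\label{Lq}
\int_{\R^m}\bar\Lambda_n(\tau,y)^q\,dy\lesssim\eps_n^{-c(q-1)},\qquad\tau\in I_0.
\end{equation}

\subsection{The cut-off functions}

We write points as $(x,y)\in\R^k\times\R^m$ and put $\bn=(x/|x|,0)$. If $k=2$, we let $s=\log|x|$ and let $\varphi$ be the polar angle. If $k=1$, we let $s=|x|-1$ and there is no angle. In both cases $\Delta s=0$ for $x\ne0$.

The \emph{$n$-th shell} is the set $\{t_n\le s\le4t_n\}$. We consider only $n\ge n_0$, with $n_0$ large, and we write $t,\eps$ for $t_n,\eps_n$. Given a positive function $w$ on each shell, we use the notation
\[
F=\cO(w)\quad\Longleftrightarrow\quad|D^jF|\le C_j\,w\,\eps^{-j}\ \text{ on each shell, for all }j\ge0.
\]
Clearly $\cO(w)\cO(w')=\cO(ww')$.

We need cut-off functions whose Laplacian is concentrated on a very small set. Let
\[
J=\eps^{-1}\ \text{ if }k=1,\qquad J=t^{-3}\ \text{ if }k=2,\qquad\kappa=J\eps,\qquad\alpha=\sqrt{1-\kappa^2}.
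\]
Thus $\alpha=0$ if $k=1$, while $J$ is an integer and $\alpha\ge\frac12$ if $k=2$. In both cases $Jt\ge t^{-2}$. For $i=2,3$ we set
\[
E_i=\cosh J(s-it)-\alpha\cos J\varphi,\qquad\tilde\Gamma_i=\frac{s-it}2+\frac{\log(2E_i)}{2J}.
\]
For $k=2$, $\log E_i$ is Stuart's stream function. Let $\zeta\in C_c^\infty((-\frac12,\frac12);[0,1])$ equal $1$ on $[-\frac14,\frac14]$. We define smooth functions on $\R^k$ by
\[
\Gamma_{i,n}=\Gamma_i=(s-it)_++\zeta\Big(\frac{s-it}t\Big)\big(\tilde\Gamma_i-(s-it)_+\big),\qquad\chi=1-\frac{\Gamma_2-\Gamma_3}t.
\]
Then $\chi=1$ for $s\le\frac32t$ and $\chi=0$ for $s\ge\frac72t$. The amplitude of the lenses will be measured by
\[
\omega_i=\frac{\kappa^2}{\sqrt{Jt}\,E_i},\qquad\omega=\omega_2+\omega_3+\eps^2t^{-3}.
\]

\begin{proposition}\label{cut}
For large $n$, the function $\chi$ takes values in $I_0$. On the $n$-th shell we have $t^{2P-3}\le\omega\lesssim t$ and
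\begin{gather}
\eps t^{-1}\nabla\Gamma_i=\cO(t^2),\qquad\eps^2\nabla\chi\otimes\nabla\chi=\cO(t\omega),\qquad\eps^2t^{-1}D^2\Gamma_i=\cO(t\omega),\label{c1}\\
\omega_i=\cO(\omega_i),\qquad\eps^2t^{-1}\Delta\Gamma_i=\tfrac12|\nabla s|^2\omega_i^2+\cO(t\omega^2),\label{c2}\\
\int_t^{4t}\sup_\varphi|\nabla\chi|\,ds\lesssim1,\qquad\int_t^{4t}\sup_\varphi\frac\omega\eps\,ds\lesssim t,\label{c3}\\
\int_{\{t\le s\le4t\}}(\omega/\eps)^q\,dx\lesssim t^{-6}\eps^{k(1-q/2)}.\label{c4}
\end{gather}
\end{proposition}
\begin{proof}
We have
\begin{equation}\label{Elow}
E_i\ge\tfrac12J^2\big(\eps^2+(s-it)^2\big)\ge\tfrac12\kappa^2,
\end{equation}
which gives $\omega\lesssim t$. Next,
\begin{equation}\label{diff}
\tilde\Gamma_i-(s-it)_+=\frac1{2J}\log\big(1-2\alpha e^{-J|s-it|}\cos J\varphi+e^{-2J|s-it|}\big).
\end{equation}
This is bounded by $CJ^{-1}\log(2/\kappa)=o(t)$, so $\chi\in I_0$ for large $n$. For $|s-it|\ge t/4$ the expression \eqref{diff} is $\cO(t^j)$ for every $j$. Hence it suffices to prove \eqref{c1} and \eqref{c2} for $\tilde\Gamma_i$.

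Let $\tilde D$ denote derivatives in the variables $(Js,J\varphi)$. Where $J|s-it|\le1$ we have $|\tilde DE_i|\lesssim E_i^{1/2}$, and so $|\tilde D^j\log E_i|\lesssim E_i^{-j/2}$ for $j\ge1$. Elsewhere we differentiate \eqref{diff}. In both regions
\[
|\tilde D\log E_i|\lesssim1+E_i^{-1/2},\qquad|\tilde D^j\log E_i|\lesssim E_i^{-1}\kappa^{2-j}\quad(j\ge2).
\]
It follows that
\[
E_i^{-1}=\cO(E_i^{-1}),\qquad\nabla\tilde\Gamma_i=\cO(1+E_i^{-1/2}),\qquad D^2\tilde\Gamma_i=\cO(1+J/E_i).
\]
These imply \eqref{c1}, because $\eps/(t\kappa)=(Jt)^{-1}\le t^2$ and $\eps^2J/(tE_i)=(Jt)^{-1/2}\omega_i\le t\omega_i$. A direct computation gives
\[
(\partial_s^2+\partial_\varphi^2)\log E_i=J^2\kappa^2E_i^{-2},
\]
and \eqref{c2} follows.

By \eqref{Elow}, $\int_t^{4t}\sup_\varphi E_i^{-1/2}ds\lesssim J^{-1}\log(1/\eps)\lesssim t$ and $\int_t^{4t}\sup_\varphi\kappa^2E_i^{-1}ds\lesssim\eps$. This proves \eqref{c3}.

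If $k=1$, \eqref{Elow} gives $\int\omega_i^q\,dx\lesssim(\eps/t)^{q/2}\eps$. If $k=2$, then $\omega_i\lesssim\eps^2/(\eps^2+\rho^2)$, where $\rho$ is the distance to the $J$ points at which $s=it$ and $\cos J\varphi=1$. Since $q>1$, we get $\int\omega_i^q\,dx\lesssim J\eps^2$. The term $\eps^2t^{-3}$ contributes at most $Ct^{-6}\eps^q$ to \eqref{c4}, and $q\ge k(1-q/2)$.
\end{proof}

\subsection{A displacement with strain smaller than one}

On the $n$-th shell we define
\[
\lambda(x,y)=\Lambda_n(\chi(x),y),\qquad\bar\lambda(x,y)=\bar\Lambda_n(\chi(x),y),\qquad U(x,y)=\frac2{\sqrt k}\,\eps^2S(\chi(x),y/\eps)\nabla\chi(x).
\]
The functions $\lambda$ and $U$ are smooth across the interfaces of the shells. With $C_*=1+2\sup|S|$ we put
\[
\Phi(x)=s^{4P-4}+C_*\sum_{j\ge n_0}\eps_j^2t_j^{-1}(\Gamma_{2,j}+\Gamma_{3,j}),\qquad u_*=\Big(\frac x{\sqrt k},0\Big),\qquad u_0=u_*+(U-\nabla\Phi,0).
\]
The strain $e_*=e(u_*)$ is constant and has norm $1$.

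\begin{proposition}\label{sub}
If $n_0$ is large, then $e_0=e(u_0)$ satisfies $|e_0|<1$ on all shells. The function $a=(1-|e_0|^2)^{1/2}$ satisfies $a=\cO(\omega)$ and $1/a=\cO(1/\omega)$. Moreover, $|u_0-u_*|\lesssim t^2$, $\nabla(u_0-u_*)=\cO(t)$, and
\begin{equation}\label{e0}
|\nabla e_0|\lesssim|\nabla\chi|+\omega/\eps,\qquad|\nabla\lambda|\lesssim\bar\lambda/\eps,\qquad|\di(\lambda e_0)|\lesssim\bar\lambda\,\omega/\eps.
\end{equation}
\end{proposition}
\begin{proof}
On the $n$-th shell the terms of $\Phi$ with $j<n$ vanish. Those with $j>n$ add up to an affine function of $s$ with slope at most $C\eps^2/t$, which is harmonic. Hence, by \eqref{c1},
\[
e_0=\begin{pmatrix}k^{-1/2}I+R&T\\T^T&0\end{pmatrix},\qquad R=\nabla_xU-D^2\Phi=\cO(t\omega),\qquad T=\frac\eps{\sqrt k}\nabla\chi\otimes\nabla_zS=\cO(t^2).
\]
The same estimates give the bounds on $u_0-u_*$, $\nabla e_0$ and $\nabla\lambda$.

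The first equation in \eqref{euler} yields $\frac2{\sqrt k}\di_xU+2|T|^2=\frac4k\eps^2S\Delta\chi$. Therefore
\[
1-|e_0|^2=\frac2{\sqrt k}\Delta\Phi-\frac4k\eps^2S\Delta\chi-|R|^2.
\]
We use \eqref{c2}, the choice of $C_*$, and $\Delta s^{4P-4}\asymp\eps^4t^{-6}$. They show that the right-hand side is $\cO(\omega^2)$ and is comparable to $\omega^2$ for large $n$. The claims about $a$ follow from the chain rule.

The second equation in \eqref{euler} yields $k^{-1/2}\nabla_x\lambda+\di_y(\lambda T)=0$. So
\[
\di(\lambda e_0)=\big(\di_x(\lambda R),\ \di_x(\lambda T^T)\big).
\]
The first component is at most $C\bar\lambda\omega/\eps$. The second is at most $C\bar\lambda\eps(|\nabla\chi|^2+|D^2\chi|)$, and we apply \eqref{c1}.
\end{proof}

\subsection{Saturating the constraint}

We now remove the defect $a^2$. The essential point is that the strain changes only by an amount of order $\omega$, on a length scale only slightly smaller than $\eps$.

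\begin{proposition}\label{exact}
There are $s_1>0$ and a displacement $u$ of class $C^{1,1}_{\rm loc}$ on $\{0<s<s_1\}$ such that $|e(u)|=1$ and
\begin{equation}\label{ex}
|u-u_0|\lesssim t^2,\qquad|\nabla(u-u_0)|\lesssim\omega,\qquad|D^2(u-u_0)|\lesssim\frac\omega{\eps t}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1. Corrugations.} A \emph{profile} is a trigonometric polynomial in a variable $\vartheta$ whose coefficients are smooth functions of $(x,y)$ on the union of the shells. The notation $\cO$ refers to the coefficients, and a bar denotes the mean in $\vartheta$. In the end we substitute $\vartheta=-s^{-P}/P$. Then $\nabla\vartheta=\bn/\ell$, where $\ell=s^{P+1}/|\nabla s|\asymp\eps t$.

For a vector valued profile $W$, the strain of $\ell W$ after this substitution is given by the profile
\[
\cE W=\bn\odot\partial_\vartheta W+e'(\ell W),
\]
where $e'$ differentiates only the coefficients. If $W=\cO(w)$, then $e'(\ell W)=\cO(tw)$. We wish to make small the quantity
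\[
F(W)=|e_0+\cE W|^2-1=-a^2+2e_0:\cE W+|\cE W|^2.
\]
We have two kinds of corrections at our disposal.

(i) \emph{If $Q=\cO(w)$ is a scalar profile with $\bar Q=0$, then there is $W=\cO(w)$ with $e_0:\cE W=Q+\cO(t\omega w)$.} Indeed, $e_0\bn\cdot\bn=k^{-1/2}+\cO(t)$. Let $\partial_\vartheta^{-1}Q$ be the primitive with mean zero. The choice $W=\bn\,\partial_\vartheta^{-1}Q/(e_0\bn\cdot\bn)$ leaves an error $\cO(tw)$, again with mean zero. We repeat this $j$ times, where $j\ge2P$, and note that $t^j\le t\omega$.

(ii) Choose a vector field $\mathbf m=\cO(1)$ with $e_0\bn\cdot\mathbf m=0$ and $|\bn\odot\mathbf m|^2=2$. It is obtained by subtracting a multiple of $\bn$ from the last coordinate vector and normalizing. \emph{If $A=\cO(w)$ does not depend on $\vartheta$, then there is $W_A=\cO(w)$ with}
\[
\cE W_A=A\cos\vartheta\ \bn\odot\mathbf m+\cO(tw),\qquad e_0:\cE W_A=\cO(t\omega w).
\]
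Indeed, $e_0:\cE(A\mathbf m\sin\vartheta)$ is $\cO(tw)$ and has mean zero, so we can correct it by (i).

We claim that for each $j\ge0$ there is $W=\cO(\omega)$ such that
\begin{equation}\label{ind}
\cE W=a\cos\vartheta\ \bn\odot\mathbf m+\cO(t\omega),\qquad F(W)=\cO(t^j\omega^2),\qquad\overline{F(W)}=\cO(t^{j+1}\omega^2).
\end{equation}
For $j=0$ we take $W=W_a$, for which $F=a^2\cos2\vartheta+\cO(t\omega^2)$.

Suppose that \eqref{ind} holds for $j$. First we add to $W$ the correction (i) with $Q=-\frac12(F-\bar F)$. This changes $|\cE W|^2$ by $\cO(t^j\omega^3)$. Since $\omega\lesssim t$, the new error is $F=\cO(t^{j+1}\omega^2)$. Next, using this new error, we add $W_A$ with $A=-\bar F/(2a)=\cO(t^{j+1}\omega)$. This changes $F$ by
\[
4aA\cos^2\vartheta+\cO(t^{j+2}\omega^2),
\]
and the first term has mean $-\bar F$. Both corrections change $\cE W$ by $\cO(t\omega)$. Thus \eqref{ind} holds for $j+1$.

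Let $u_1=u_0+\ell W$, with the phase substituted, and let $e_1=e(u_1)$. Then $u_1$ satisfies \eqref{ex}. We write $\xi=(\varphi,y)$ for the coordinates on the level sets of $s$. If $k=1$, then $\xi=y$ and the two sides $\pm x>1$ are treated separately. Derivatives in $\xi$ do not act on the phase, so
\begin{equation}\label{tang}
|\nabla_\xi e_1|\le C|\nabla\chi|+C_j\,\omega/\eps,\qquad|D^2_\xi e_1|\le C_j\,\eps^{-2},
\end{equation}
where $C$ does not depend on $j$.

\emph{Step 2. An exact solution.} We look for $u=u_1+\psi\bn$. With $\bp=(\psi,\nabla_\xi\psi)$ we have
\[
e(\psi\bn)=|\nabla s|\,\partial_s\psi\ \bn\otimes\bn+L\bp,
\]
where the linear map $L$ depends smoothly on $x$ and $(L\bp)\bn\cdot\bn=0$. Put $\gamma=e_1\bn\cdot\bn$, which exceeds $\frac12$ for small $s$. Then $|e(u)|=1$ provided that
\begin{equation}\label{HJ}
\partial_s\psi=H(s,\xi,\bp):=|\nabla s|^{-1}\Big(\sqrt{\gamma^2+1-|e_1+L\bp|^2}-\gamma\Big).
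\end{equation}
Given $M$, we choose $j$ in \eqref{ind} so large that $H(s,\xi,0)$ and its derivatives up to order two are $O(s^M)$.

Below, $C_0$ denotes constants independent of $M$, whereas $C$ and $s_1$ may depend on $M$. Let $K(s)=1+\sup_\xi|\nabla_\xi e_1|$. By \eqref{tang} and \eqref{c3}, the integral of $K$ across one shell is at most $C_0+Ct$. Hence, if $s_1$ is small,
\begin{equation}\label{log}
\int_{s'}^sK\le C_0\big(1+\log(s/s')\big),\qquad0<s'<s\le s_1.
\end{equation}
The function $H$ is a fixed smooth function of $(x,e_1,\bp)$ near $\{|x|=1,\ e_1=e_*,\ \bp=0\}$. So, for small $s$ and $\bp$,
\[
|H_{\bp}|+|H_{\bp\bp}|\le C_0,\quad|H_{\xi\bp}|\le C_0K,\quad|H|+|H_\xi|\le Cs^M+C_0K|\bp|,\quad|H_{\xi\xi}|\le Cs^M+Cs^{-2P}|\bp|.
\]

We solve \eqref{HJ} by characteristics, with $\psi=0$ at $s=\delta>0$. As long as $\bp$ is small and $|D^2_\xi\psi|\le1$, differentiating \eqref{HJ} gives, along characteristics,
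\[
\frac d{ds}|\bp|\le Cs^M+C_0K|\bp|,\qquad\frac d{ds}|D^2_\xi\psi|\le Cs^M+Cs^{-2P}|\bp|+C_0K|D^2_\xi\psi|.
\]
By \eqref{log}, the Gronwall factor between $s'$ and $s$ is at most $C_0(s/s')^{M_0}$, where $M_0\ge0$ does not depend on $M$. We now fix $M=M_0+4P$ and obtain
\[
|\bp|\le Cs^M,\qquad|D^2_\xi\psi|\le Cs^{M-2P},
\]
uniformly in $\delta$ and $\xi$. After decreasing $s_1$, these bounds improve the assumed ones, so the classical solution exists up to $s=s_1$.

Derivatives involving $s$ are recovered from \eqref{HJ}, using $|H_s|\le Cs^M+Cs^{-P-1}|\bp|$. Thus $\psi$ and all its derivatives up to order two are bounded by $Cs^{M-2P}\lesssim t^{2P}\le\omega$. Letting $\delta\to0$ along a subsequence, we get a $C^{1,1}$ solution with the same bounds, and \eqref{ex} follows.
\end{proof}

\subsection{The load and the optimal design}

\begin{proof}[Proof of Theorem \ref{th:ex}]
\emph{The displacement.} We extend $u$ by $u_*$ to $\{|x|\le1\}$. The difference $v=u-u_*$ satisfies $|v|\lesssim s_+^2$ and $|\nabla v|\lesssim s_+$, so $u$ is of class $C^1$ across $\{|x|=1\}$. We may decrease $s_1$ without changing these bounds.

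Let $r_0<r_1<r_2$ be the radii at which $s=s_1/4$, $s_1/2$ and $3s_1/4$. Choose a smooth $h$ with $h(r)=r$ for $r\le r_0$, $0\le h'<1$ for $r>r_0$, and $h'=0$ for $r\ge r_1$. Choose a cut-off $\zeta_1(x)$, equal to $1$ for $|x|\le r_1$ and to $0$ for $|x|\ge r_2$, with $|\nabla\zeta_1|\lesssim1/s_1$. The field
\[
\hat u=k^{-1/2}h(|x|)\bn+\zeta_1v
\]
is of class $C^1$ on $\R^N$ and is bounded together with its gradient. It equals $u$ for $|x|\le r_0$.

For $r_0<|x|\le r_1$ we compare $e(\hat u)$ with $e(u)$ in the polar frame. Only the first $k$ diagonal entries differ. In $e(u)$ they are close to $k^{-1/2}$, and each is decreased by an amount in $[0,k^{-1/2}]$, the radial one by a positive amount. Hence $|e(\hat u)|<1$ there. For $|x|\ge r_1$ we have $|e(\hat u)|\le2^{-1/2}+Cs_1<1$. So
\begin{equation}\label{calib}
|e(\hat u)|=1\ \text{ if }|x|\le r_0,\qquad|e(\hat u)|<1\ \text{ if }|x|>r_0.
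\end{equation}

\emph{The load.} Let $\zeta_0\ge0$ be smooth, supported in $\{|x|<r_0\}$ and equal to $1$ near $\{|x|\le1\}$. We define the compactly supported measures
\[
\mu=(\cL^k\LC B^k)\otimes\nu+\zeta_0(x)\lambda\,\cL^N\LC\{|x|>1\},\qquad\sigma=e(\hat u)\mu,
\]
and we set $f=-\di\sigma$. In $\{|x|<1\}$ we have $f=0$, because $\di(e_*\mu)$ involves only derivatives in $x$. On the $n$-th shell, for large $n$, \eqref{e0} and \eqref{ex} give
\[
|f|\le|\di(\lambda e_0)|+|\di(\lambda(e(u)-e_0))|\lesssim\frac{\bar\lambda\,\omega}{\eps t}.
\]
On the finitely many remaining shells $f$ is bounded. By \eqref{Lq} and \eqref{c4}, the integral of $|f|^q$ over the $n$-th shell is at most
\[
C\,t_n^{-8}\,\eps_n^{\,k(1-q/2)-c(q-1)}.
\]
This is summable by \eqref{P}.

No force is concentrated on $\{|x|=1\}$. To see this, integrate by parts on $\{s>t_n\}$. The boundary traction there is $\varrho_{n+1}^{\otimes m}\,e(u)\bn$. As $n\to\infty$ it converges weakly to $\nu\,e_*\bn$, which is the traction from the inside. Hence $f\in L^q(\R^N;\R^N)$. It is balanced, since $\sigma$ is symmetric and compactly supported. It is non-zero, since $\lb f,\hat u\rb=\mu(\R^N)$.

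\emph{Optimality.} Let $\sigma'$ be any competitor in \eqref{Z}. After a mollification and a cut-off at infinity we may test with $\hat u$. Thus
\[
|\sigma|(\R^N)=\lb f,\hat u\rb=\int e(\hat u):d\sigma'\le|\sigma'|(\R^N),
\]
and $\sigma$ is a minimizer. By \eqref{calib}, every minimizer has the form $e(u)\mu'$, with $\mu'\ge0$ carried by $\{|x|\le r_0\}$.

\emph{Uniqueness.} The signed measure $\pi=\mu'-\mu$ satisfies $\di(e(u)\pi)=0$. Testing with $\phi\bn$, we find
\begin{equation}\label{transport}
\int\big(e(u)\bn\cdot\nabla\phi+(e(u):\nabla\bn)\phi\big)\,d\pi=0
\end{equation}
for all smooth $\phi$ on $\{0<s<s_1\}$ which vanish for small $s$ and for large $|y|$. The coefficients are Lipschitz away from $s=0$, and $e(u)\bn\cdot\bn\ge\frac12$.

Let $\phi_0\in C_c^\infty(\{0<s<s_1\})$. We mollify the coefficients in \eqref{transport} and solve the resulting transport equation with right-hand side $\phi_0$ and zero data at small $s$. The solutions are uniformly Lipschitz, and the mollified coefficients converge uniformly on their supports. So \eqref{transport} gives $\int\phi_0\,d\pi=0$.

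Consequently $\pi$ is carried by $\{|x|\le1\}$, where $e(u)=e_*$. The equation then says that $\nabla_x\pi=0$ in $\R^N$, whence $\pi=0$. Propositions \ref{reduction} and \ref{cross} complete the proof.
\end{proof}

We end by listing what the theorems say in the physical dimensions.

\begin{example}[A membrane]
Let $N=3$, $k=2$ and $1<q<\frac32$. There is a load in $L^q$ whose optimal design consists of a flat disc and an absolutely continuous part. For $q\ge\frac32$ no optimal design in $\R^3$ charges a Lipschitz surface. Indeed, its compact pieces satisfy $|K_\eps|=O(\eps)$, and Theorem \ref{th:lower} applies with the exponent $\frac32$.
\end{example}

\begin{example}[A bar]
Let $k=1$, and let $1<q<\frac43$ if $N=2$, or $1<q<\frac65$ if $N=3$. There is a load in $L^q$ whose optimal design consists of a straight bar and an absolutely continuous part.
\end{example}

\begin{example}[A fractal bundle of bars]
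Let $N=2$, $k=1$ and $1<q<2$. There is a load in $L^q$ whose optimal design charges a set of dimension less than $2$, but no set of dimension at most $1$. Such a design is not a junction of pieces of integer dimension. Thus the elastic version of the question raised in \cite{LRZ} has a negative answer, even for loads in $L^q$ and in the absence of a boundary.
\end{example}

\end{document}
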